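\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newcommand{\BG}{\mathrm{BernoulliGraph}}
\newcommand{\PABM}{\mathrm{PABM}}
\newcommand{\GRDPG}{\mathrm{GRDPG}}
\newcommand{\blockdiag}{\mathrm{blockdiag}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof that Popularity Adjusted Block Models are
Generalized Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Koo, Tang, and Trosset that a
Popularity Adjusted Block Model (PABM) with $K$ communities is a
Generalized Random Dot Product Graph (GRDPG) of signature
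$(K(K+1)/2, K(K-1)/2)$ whose communities occupy orthogonal subspaces.
Each vertex is represented by a $K \times K$ matrix supported on one
row. Since a row meets a column in a single entry, an edge probability
is the inner product of one such matrix with the transpose of another.
The signature is then the pair of dimensions of the symmetric and the
skew-symmetric matrices. The argument treats all $K$ at once and uses
no block multiplication, cycle decomposition, or eigenvector
computation. We also determine all valid choices of the orthogonal
matrix in the theorem and shorten the derivation of the affinity
matrix used for community detection.
\end{abstract}

\section{Introduction}\label{sec:intro}

A random graph with independent edges is specified by its matrix $P$
of edge probabilities, and a statistical model for such a graph is a
restriction on $P$. This note concerns the link between two kinds of
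restriction, one based on community labels and the other on geometry.

Block Models give each vertex $i$ a label $z_i$. In the Stochastic
Block Model \citep{lorrain1971,holland1983}, the two labels $z_i$ and
$z_j$ determine $P_{ij}$. \citet{karrer2011} added one weight per
vertex to allow for unequal degrees. The Popularity Adjusted Block
Model (PABM) of \citet{sengupta2018} goes further and gives each
vertex a separate weight toward each community.

Latent position models instead give each vertex a vector. In the
Random Dot Product Graph of \citet{young2007}, $P$ is the Gram matrix
of these vectors and so has no negative eigenvalues. The Generalized
Random Dot Product Graph (GRDPG) of \citet{rubindelanchy2022} removes
this limitation by letting some coordinates enter the dot product with
a minus sign.

The central result of \citet[Theorem~1]{koo2023} is that every PABM
with $K$ communities is a GRDPG in dimension $K^2$, with one subspace
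per community and with these subspaces mutually orthogonal. Their
proof factors $P$ into two block matrices, relates the factors by a
permutation of $K^2$ columns, and diagonalizes that permutation from
its cycles. Later work quotes the theorem
\citep{bhadra2025,dreveton2025,kumar2026}, and we know of no other
proof of it in the literature.

Our proof comes from writing the $K^2$ coordinates of a vertex as a
$K \times K$ matrix. The theorem then reduces to a sum with one
nonzero term, expanded in an orthonormal basis. The linear algebra is
classical. Transposition, as a linear map on $\mathbb{R}^{K^2}$, is
the commutation matrix studied by \citet{magnus1979}, and
\citet{henderson1981} stressed that proofs become shorter when this
matrix is defined by its action rather than by its entries. Our
contribution is to recognize transposition in the definition of the
PABM; the proof invokes no result from these papers.

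Section~\ref{sec:main} states and proves the theorem and compares the
two proofs. Section~\ref{sec:algorithms} derives the consequence on
which spectral algorithms for the PABM rely, and
Section~\ref{sec:discussion} closes with an extension to mixed
memberships.

\section{PABMs as GRDPGs}\label{sec:main}

We first fix notation and recall the two models, keeping the symbols
of \citet{koo2023} so that the statements are easy to compare.

\subsection{Notation and Conventions}

Write $[n] = \{1, \dots, n\}$. For a symmetric
$P \in [0,1]^{n \times n}$, the notation $A \sim \BG(P)$ means that
$A$ is symmetric with zero diagonal and that the $A_{ij}$, $i < j$,
are independent Bernoulli variables with means $P_{ij}$. The diagonal
matrix $I_{p,q}$ has $p$ entries $+1$ followed by $q$ entries $-1$.

We identify a vector in $\mathbb{R}^{K^2}$ with the $K \times K$
matrix whose first row holds its first $K$ entries, whose second row
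holds the next $K$, and so on. The dot product becomes
$\ip{M}{N} = \sum_{k,\ell} M_{k\ell} N_{k\ell}$. For such an $M$, the
symbol $M^\top$ denotes the transposed $K \times K$ matrix.

\subsection{The Two Models}

\begin{definition}[Popularity Adjusted Block Model]
Fix labels $z_1, \dots, z_n \in [K]$, popularity vectors
$\lambda_i = (\lambda_{i1}, \dots, \lambda_{iK})^\top \in [0,1]^K$ for
$i \in [n]$, and a sparsity parameter $\rho_n \in (0,1]$. Let
$\Lambda$ be the matrix with rows $\lambda_i^\top$. We write
$A \sim \PABM(z, \Lambda; \rho_n)$ if $A \sim \BG(P)$ with
\[
P_{ij} = \rho_n \lambda_{i z_j} \lambda_{j z_i}, \qquad i, j \in [n].
\]
\end{definition}

\begin{remark}\label{rem:sorting}
List the vertices in increasing order of their labels, and let
$\tilde{\Pi}$ be the permutation matrix whose $(i,t)$ entry is $1$
when vertex $i$ is $t$th in the list. Then
$P = \tilde{\Pi} \tilde{P} \tilde{\Pi}^\top$, where $\tilde{P}$ is $P$
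with its rows and columns in list order. Let $\Lambda^{(k)}$ consist
of the rows $\lambda_i^\top$ with $z_i = k$, also in list order. Its
columns are the vectors $\lambda^{(k1)}, \dots, \lambda^{(kK)}$ of
\citet{koo2023}. Set
\begin{equation}\label{eq:X}
X = \blockdiag(\Lambda^{(1)}, \dots, \Lambda^{(K)})
\in \mathbb{R}^{n \times K^2}.
\end{equation}
Thus row $i$ of $\tilde{\Pi} X$ has $\lambda_i^\top$ as its $z_i$th
group of $K$ entries and is zero elsewhere. An empty community
contributes $K$ zero columns.
\end{remark}

\begin{definition}[Generalized Random Dot Product Graph]
Let $p \geq 1$, $q \geq 0$, and $\rho_n \in (0,1]$, and let
$Z \in \mathbb{R}^{n \times (p+q)}$ be such that all entries of
$Z I_{p,q} Z^\top$ lie in $[0,1]$. We write
$A \sim \GRDPG_{p,q}(Z; \rho_n)$ if
$A \sim \BG(\rho_n Z I_{p,q} Z^\top)$. The rows of $Z$ are the latent
positions, and $(p,q)$ is the signature.
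\end{definition}

\subsection{The Matrix Geometry of PABMs}

From here on, $p = K(K+1)/2$ and $q = K(K-1)/2$. The following is
Theorem~1 of \citet{koo2023}, with the sparsity parameter retained and
the orthogonality of the communities made part of the statement.
Nothing is assumed about ranks or community sizes.

\begin{theorem}[Latent positions of the PABM]\label{thm:main}
For each $K \geq 1$ there is a $K^2 \times K^2$ orthogonal matrix $U$,
depending only on $K$, with the following property. If
$A \sim \PABM(z, \Lambda; \rho_n)$ has $K$ communities and $X$ is the
block diagonal matrix in Eq.~\eqref{eq:X}, then
\begin{equation}\label{eq:main}
P = \rho_n (\tilde{\Pi} X U) I_{p,q} (\tilde{\Pi} X U)^\top,
\end{equation}
and hence $A \sim \GRDPG_{p,q}(\tilde{\Pi} X U; \rho_n)$. The latent
positions lie in $K$ mutually orthogonal $K$-dimensional subspaces,
one for each community.
\end{theorem}

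\begin{proof}
Read row $i$ of $\tilde{\Pi} X$ as a $K \times K$ matrix $M_i$. It has
$\lambda_i^\top$ in row $z_i$ and zeros elsewhere, so $M_j^\top$ has
$\lambda_j$ in column $z_j$ and zeros elsewhere. This row and this
column meet only in the entry $(z_i, z_j)$. Therefore
\begin{equation}\label{eq:cross}
\ip{M_i}{M_j^\top} = \lambda_{i z_j} \lambda_{j z_i}.
\end{equation}

The symmetric and the skew-symmetric $K \times K$ matrices form
subspaces of dimensions $p$ and $q$, with $p + q = K^2$. They are
orthogonal, because transposing one matrix of each kind both preserves
and negates their inner product. Take as the columns
$U_1, \dots, U_{K^2}$ of $U$ an orthonormal basis of the first
subspace followed by one of the second. Then
$\ip{M_j^\top}{U_s} = \ip{M_j}{U_s^\top} = \pm \ip{M_j}{U_s}$, with
the plus sign for $s \leq p$ and the minus sign for $s > p$. In this
basis, Eq.~\eqref{eq:cross} reads
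\[
\sum_{s \leq p} \ip{M_i}{U_s} \ip{M_j}{U_s}
- \sum_{s > p} \ip{M_i}{U_s} \ip{M_j}{U_s}
= \lambda_{i z_j} \lambda_{j z_i} \in [0,1].
\]
Since $\ip{M_i}{U_s} = (\tilde{\Pi} X U)_{is}$, multiplying by
$\rho_n$ gives Eq.~\eqref{eq:main}.

Finally, the matrices supported on row $k$, for $k \in [K]$, form
mutually orthogonal $K$-dimensional subspaces, and an orthonormal
change of coordinates preserves this.
\end{proof}

\begin{example}
Let $E_{k\ell}$ be the matrix with a single $1$, in position
$(k,\ell)$. One choice for the columns of $U$ is the $E_{kk}$, then
the $(E_{k\ell} + E_{\ell k})/\sqrt{2}$, then the
$(E_{k\ell} - E_{\ell k})/\sqrt{2}$, with $k < \ell$. This gives the
latent positions of \citet{koo2023}. For instance, let $K = 2$,
$z_i = 1$, $z_j = 2$, $\lambda_i = (a,b)^\top$, and
$\lambda_j = (c,d)^\top$. Then
\[
M_i = \begin{bmatrix} a & b \\ 0 & 0 \end{bmatrix}, \qquad
M_j^\top = \begin{bmatrix} 0 & c \\ 0 & d \end{bmatrix}, \qquad
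\ip{M_i}{M_j^\top} = bc.
\]
The two latent positions are $(a, 0, b/\sqrt{2}, b/\sqrt{2})$ and
$(0, d, c/\sqrt{2}, -c/\sqrt{2})$, and their product with respect to
$I_{3,1}$ is again $bc$.
\end{example}

\begin{remark}[Comparison with the original proof]
Apart from its illustrative case $K = 2$, the proof of
\citet{koo2023} has five steps. It
(i) assembles a second $n \times K^2$ matrix $Y$ from $K$ further
block diagonal matrices,
(ii) checks $\tilde{P} = X Y^\top$ by block multiplication,
(iii) observes that $Y = X \Pi$ for a permutation matrix $\Pi$,
(iv) lists the fixed points and counts the $2$-cycles of $\Pi$, and
(v) builds eigenvectors of $\Pi$ from them.
Steps (iii) and (iv) are displayed for $K = 2, 3$ and stated for
general $K$.

The proof above constructs neither $Y$ nor $\Pi$. The single identity
\eqref{eq:cross} replaces steps (i)--(iii), and the splitting into
symmetric and skew-symmetric matrices replaces steps (iv) and (v). No
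entry of $U$ has to be found, and no pattern of indices is left to be
checked for general $K$. In hindsight, $\Pi$ is the commutation
matrix.
\end{remark}

\begin{remark}[All choices of $U$]\label{rem:allU}
It is no accident that the two proofs arrive at the same $U$. An
orthogonal matrix $U$ satisfies Eq.~\eqref{eq:main} for every PABM
with $K$ communities if and only if its first $p$ columns are
symmetric and its last $q$ columns are skew-symmetric. Sufficiency was
just proved. For necessity, take $n = K^2$, $\rho_n = 1$, sorted
labels, and $\Lambda^{(k)} = I_K$ for every $k$. Then
$\tilde{\Pi} X = I_{K^2}$, so the $M_i$ are the standard basis of
$\mathbb{R}^{K^2}$, and Eq.~\eqref{eq:cross} says that $P$ is the
matrix of the map $M \mapsto M^\top$. Eq.~\eqref{eq:main} gives
$P U = U I_{p,q}$, that is, $U_s^\top = U_s$ for $s \leq p$ and
$U_s^\top = -U_s$ for $s > p$.
\end{remark}

\section{Consequences for Algorithms}\label{sec:algorithms}

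Spectral algorithms estimate the eigenvectors of $P$ rather than the
latent positions in Theorem~\ref{thm:main}. The passage from one to
the other can also be made short. Write $P = V D V^\top$, where $D$ is
the diagonal matrix of nonzero eigenvalues and $V$ has orthonormal
columns, and let $B = n V V^\top$.

\subsection{Previous Work}

\citet{noroozi2021} detected PABM communities by applying subspace
clustering to $A$. Their nondegeneracy condition is that every
$\Lambda^{(k)}$ has rank $K$.

\citet{koo2023} proposed Orthogonal Spectral Clustering, which
partitions the vertices using an estimate of $B$. In proving their
Theorem~2, they computed $B$ by constructing an indefinite orthogonal
transformation between $\tilde{\Pi} X U$ and $V |D|^{1/2}$. The
resulting formula also appears in \citet[Proposition~1]{yuan2025} and
is used by \citet{bhadra2025}; both papers obtain exact recovery
guarantees for their own algorithms. The next theorem is therefore
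known. We include it because a comparison of column spaces makes the
indefinite orthogonal transformation unnecessary.

\subsection{The Affinity Matrix for Community Detection}

\begin{theorem}\label{thm:affinity}
Suppose that every $\Lambda^{(k)}$ has rank $K$. Then
\begin{equation}\label{eq:B}
B_{ij} =
\begin{cases}
n \lambda_i^\top \bigl( (\Lambda^{(k)})^\top \Lambda^{(k)} \bigr)^{-1}
\lambda_j & \text{if } z_i = z_j = k, \\
0 & \text{if } z_i \neq z_j,
\end{cases}
\end{equation}
and $P$ has exactly $p$ positive and $q$ negative eigenvalues.
\end{theorem}

\begin{proof}
The matrix $Z = \tilde{\Pi} X U$ has rank $K^2$, so $I_{p,q} Z^\top$
maps $\mathbb{R}^n$ onto $\mathbb{R}^{K^2}$. By Eq.~\eqref{eq:main},
the matrices $P$, $Z$, and $\tilde{\Pi} X$ thus have the same column
space. The orthogonal projection onto this space is
\[
V V^\top = \tilde{\Pi} X (X^\top X)^{-1} X^\top \tilde{\Pi}^\top,
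\]
which gives Eq.~\eqref{eq:B} because $X$ is block diagonal. Moreover,
$Z = V R$ for an invertible $R$, so $D = \rho_n R I_{p,q} R^\top$.
Congruent symmetric matrices have the same numbers of positive and of
negative eigenvalues (Sylvester's law of inertia), and the last claim
follows.
\end{proof}

\begin{remark}
Theorem~2 of \citet{koo2023} is worded differently in two respects.
First, the rank condition appears only in its proof. Some such
condition is needed: if all $\lambda_{ik}$ equal the same positive
constant, then $B_{ij} = 1$ for all $i, j$. Second, it also asserts
that $B_{ij} \neq 0$ whenever $z_i = z_j$. As
\citet[Example~1]{yuan2025} showed, this can fail. For instance, if
every $\Lambda^{(k)}$ is square and invertible with positive entries,
then Eq.~\eqref{eq:B} gives $B = n I_n$. Neither point affects
Theorem~\ref{thm:main}.
\end{remark}

\section{Discussion}\label{sec:discussion}

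Once vertices are written as matrices, each feature of the theorem of
\citet{koo2023} has a visible source. The dimension $K^2$ is the
number of entries of a matrix, the $K$ orthogonal subspaces are its
rows, and the $K(K-1)/2$ negative directions are the skew-symmetric
matrices. Our simplification concerns this structural theorem. We have
not revisited the asymptotic results of that paper, which also require
perturbation bounds for the eigenvectors of $A$.

The same proof applies when $P$ has no block structure. Give vertex
$i$ a probability vector $\pi_i \in \mathbb{R}^K$ in place of a label,
and put $M_i = \pi_i \lambda_i^\top$. Eq.~\eqref{eq:cross} becomes
\[
\ip{M_i}{M_j^\top}
= \sum_{k,\ell} \pi_{ik} \lambda_{i\ell} \pi_{j\ell} \lambda_{jk}
= (\lambda_i^\top \pi_j)(\lambda_j^\top \pi_i) \in [0,1],
\]
and the expansion in the basis $U_1, \dots, U_{K^2}$ is unchanged.
Hence the mixed membership model
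$P_{ij} = \rho_n (\lambda_i^\top \pi_j)(\lambda_j^\top \pi_i)$ is also
a GRDPG of signature $(p,q)$. Since
$\ip{M_i}{M_j} = (\pi_i^\top \pi_j)(\lambda_i^\top \lambda_j)$,
vertices that share no community still have orthogonal latent
positions. The PABM is the case in which each $\pi_i$ is a standard
basis vector.

\end{document}
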